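# When Contexts Move Demand: On the Actual Value of Data for the Newsvendor under Wasserstein Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Newsvendor who observes $n$ past demands, each drawn from a distribution within distance $\zeta$ of the future one. For the Kolmogorov distance, Besbes, Ma and Mouchtaki found numerically that a policy which discards all but a few samples nearly attains the lower bound $\zeta/2$ on worst-case regret. We ask whether this "effective sample size" is a feature of the Newsvendor problem or of the distance, and we answer by characterizing the minimax regret under the Wasserstein distance. There, every separable policy, including Weighted Empirical Risk Minimization with any weights, has regret at least $\zeta-O(\zeta^2)$ at every sample size. Nevertheless, an explicit new policy has regret at most $\zeta/2+3/(n\zeta)$. For every fixed $\zeta$ up to an explicit threshold, we prove that the minimax regret is $\zeta/2+\Theta(1/n)$, so no finite sample reaches the limit. When the past demands share one distribution, it is instead $\zeta/2+\Theta(1/(n\log n))$.

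**Keywords:** contextual newsvendor, minimax regret, Wasserstein distance, effective sample size, bias correction

## 1 Introduction

A retailer must stock a new jacket, and has sales records only for similar models. How many of these records should it use, and how should it hedge against the difference between the old products and the new one?

Besbes, Ma and Mouchtaki (2023), hereafter BMM, give a surprising answer. Suppose each past demand distribution is within Kolmogorov distance $\zeta$ of the new one. The worst-case regret of Empirical Risk Minimization (ERM) then first falls and later rises with the sample size. A randomized order statistic of a small subsample comes numerically very close to $\zeta/2$, which no policy can beat even with infinite data. For $\zeta=0.1$ and critical quantile $0.9$, fifteen samples suffice. Sampling noise acts as the hedge.

The Kolmogorov distance excludes a common situation. If the new jacket sells a few more units than the old one, and demand is concentrated, the two distributions are far apart in that distance. They are close in the Wasserstein distance. For this distance, BMM give upper and lower bounds on the regret of ERM which do not match. We ask what becomes of their main insight. Can regret still be brought down to $\zeta/2$? Does discarding data achieve this? Does a finite sample exhaust the value of data?

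### 1.1 Main Contributions

#### 1.1.1 Performance characterization: hedging without discarding

**Theorem (Main result, informal version).** *Under the Wasserstein local condition with a small fixed dissimilarity $\zeta$, the best achievable worst-case regret is as follows.*

| Policies | Past distributions | Regret |
|---|---|---|
| Separable, including Weighted ERM | identical or not | at least $\zeta-O(\zeta^2)$ for all $n$ |
| All | possibly different | $\zeta/2+\Theta(1/n)$ |
| All | identical | $\zeta/2+\Theta(1/(n\log n))$ |

The second line is attained by a policy we call the *Gibbs center*. It gives each action an exponential weight based on its empirical loss, and orders the quantity whose largest weighted distance to any action is smallest. Its guarantee has explicit constants and holds for every configuration of contexts.

#### 1.1.2 New insights on learning behavior

First, the two distances have the same limiting regret, but the policies that approach it under the Kolmogorov distance lose a factor of almost two under the Wasserstein distance. Second, additional data never becomes worthless. The excess regret is of order $1/n$, faster than the usual $1/\sqrt n$, although we make no density or margin assumption. Third, differences among the past distributions are costly even when each is equally close to the future one.

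### 1.2 Literature review

**Data-driven Newsvendor.** Besbes and Mouchtaki (2023) initiated the exact analysis of Newsvendor policies. BMM extend it to contexts, and Kumar and Mouchtaki (2026) to censoring. For Wasserstein heterogeneity, Besbes, Ma and Mouchtaki (2022) show that the asymptotic minimax regret is $\Theta(\zeta)$, and the lower bound $\zeta/2$ is theirs. They also show that minimizing robust regret is essentially optimal in the limit. To our knowledge, neither the value of this limit nor the optimal rate of approach was known. The general bounds of Mohri and Muñoz Medina (2012) give a larger limit and a $1/\sqrt n$ remainder.

**Robust regret optimization.** Perakis and Roels (2008) study Newsvendor regret under partial information. Fiechtner and Blanchet (2025) give an algorithm that minimizes it over a Wasserstein ball around a given distribution. Chebyshev centers arise in their small-radius analysis of least squares, and a farthest-point penalty arises in Bitar (2024) for linear losses. Nietert and Kuhn (2026) obtain worst-case rates for linear regression, up to constants. We determine the exact leading term and the order of the sampling term.

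**Decisions under partial identification.** In Gaussian treatment choice, the infinite-data minimax regret can be attained with finitely precise data (Stoye 2012; Yata 2021; Montiel Olea, Qiu and Stoye 2023). This parallels the finding of BMM. Our lower bounds show that it fails here.

**Techniques.** We use the replace-one stability argument of Bousquet and Elisseeff (2002). Our $1/n$ lower bound uses a change of measure in the spirit of Brown and Low (1996). Logarithmic gains from polynomial approximation are classical in functional estimation (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). Our bias correction is a generalized jackknife (Schucany, Gray and Owen 1971) of growing order. Jiao, Han and Weissman (2017) connect such estimators to approximation theory.

### 1.3 Notation and proofs

We identify a distribution on $[0,1]$ with its cumulative distribution function (cdf), which we specify on $[0,1)$ only. We write $\|F-G\|_W=\int_0^1|F-G|$ and $\|F-G\|_K=\sup|F-G|$. Logarithms are natural. *Proofs are in the Appendix.*

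## 2 Problem Formulation

Actions and demands lie in $[0,1]$. For a critical quantile $q\in(0,1)$, the loss is $\ell(a,y)=(1-q)(a-y)^++q(y-a)^+$. Let $L(a,F)=\mathbb E_{y\sim F}[\ell(a,y)]$ and $R(a,F)=L(a,F)-\min_{a'}L(a',F)$. Both are convex and $1$-Lipschitz in $a$, since

$$L(a',F)-L(a,F)=\int_a^{a'}(F(y)-q)\,dy. \tag{1}$$

The reflection $y\mapsto1-y$ exchanges $q$ and $1-q$ and preserves distances.

**Data-generation process.** The demands $y_i\sim F_i$, $i=1,\dots,n$, are independent. Contexts enter through known dissimilarities $\mathbf d=(d_1,\dots,d_n)$ to the new context. The *Wasserstein local condition* requires $\|F_i-F_0\|_W\le d_i$ for all $i$, where $F_0$ is the future distribution.

**Data-driven policy and objective.** A policy $\pi$ maps the data to a possibly random action. Its worst-case regret is

$$\mathsf{Reg}_n(\pi,\mathbf d)=\sup_{F_0,\dots,F_n:\ \|F_i-F_0\|_W\le d_i\ \forall i}\ \mathbb E\big[R(\pi(\mathbf y),F_0)\big].$$

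We write $\mathsf{Reg}_n(\pi,\zeta)$ when all $d_i$ equal $\zeta$. We write $\mathsf{Reg}^{\rm iid}_n(\pi,\zeta)$ when, in addition, $F_1=\dots=F_n$. The latter is the pairwise formulation of BMM with all past samples from one context. The minimax regrets are

$$V_n(\zeta)=\inf_\pi\mathsf{Reg}_n(\pi,\zeta),\qquad V_n^{\rm iid}(\zeta)=\inf_\pi\mathsf{Reg}^{\rm iid}_n(\pi,\zeta)\le V_n(\zeta).$$

**Benchmark policies.** Given weights $w_i\ge0$ summing to one, let $\hat F_{\mathbf w}(y)=\sum_iw_i\mathbf 1\{y_i\le y\}$. Weighted ERM orders the $q$-quantile of $\hat F_{\mathbf w}$. Following BMM, a policy is *separable* if the cdf of its action at each $y$ is a fixed function of $F_1(y),\dots,F_n(y)$. They show that this class contains Weighted ERM and all mixtures of order statistics of subsamples.

We call a policy *scale-equivariant* if $\pi(s\mathbf y)$ has the law of $s\pi(\mathbf y)$ for all $s\in(0,1]$. This covers averages of order statistics, such as bagged ERM, which need not be separable.

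## 3 Main Results: Policies and Performance Characterization

We first show that the benchmark policies cannot approach $\zeta/2$. We then construct a policy that does, and prove that its rate is optimal.

### 3.1 Limitation of separable policies

**Proposition 1.** *Let $0<\zeta\le\min\{q,1-q\}$ and $\bar q=\max\{q,1-q\}$. For every $n$:*

1. *Every separable policy satisfies $\mathsf{Reg}_n^{\rm iid}(\pi,\zeta)\ge \zeta/(1+\zeta/\bar q)$.*
2. *If $q+\sqrt{q\zeta}\le1$, every scale-equivariant policy satisfies $\mathsf{Reg}_n^{\rm iid}(\pi,\zeta)\ge\zeta/(1+2\sqrt{\zeta/q})$.*
3. *ERM satisfies $\mathsf{Reg}_n(\pi,\zeta)\le\zeta+1/(2\sqrt n)$.*

On Bernoulli data, a separable policy orders $0$ or $1$. By moving one atom slightly, Nature makes these two orders equally bad, so randomizing between them does not help. Averaging them does not help in the worst case either, because the resulting hedge shrinks with the scale of the data.

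### 3.2 Hedging without discarding: the Gibbs center

**Definition 1 (Gibbs center).** For a distribution $G$ and a temperature $\tau>0$, let

$$c_\tau(G)=\operatorname*{arg\,min}_{a\in[0,1]}\ \max_{y\in[0,1]}\ |y-a|\,e^{-L(y,G)/\tau}.$$

The policy $\pi^{\mathbf w,\tau}$ orders $c_\tau(\hat F_{\mathbf w})$.

We show in Appendix B that the minimizer $a$ is unique. At this $a$, the maximum is attained at exactly two *contact points* $\alpha<a<\beta$. The center can be computed by bisection, with two one-dimensional convex problems per step.

Fix $F_0$ and an optimal action $a^*$ for it. Given $G$, with center $a$ and contact points $\alpha,\beta$, define

$$(\theta_G,k_G)=\begin{cases}\Big(\dfrac{a-a^*}{\beta-a^*},\ \ \theta_G\mathbf 1_{[a^*,\beta]}\Big)&\text{if }a^*\le a,\\[2mm]\Big(\dfrac{a^*-a}{a^*-\alpha},\ -\theta_G\mathbf 1_{[\alpha,a^*]}\Big)&\text{if }a^*>a.\end{cases}$$

Note that $\theta_G\in[0,1)$. The next lemma bounds the regret of the center by a linear functional of $F_0-G$.

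**Lemma 1.** *For every $G$,*
$$R(c_\tau(G),F_0)\le\tau(1-2\theta_G)+\int_0^1k_G\,(F_0-G).$$

If $\|F_0-G\|_W\le\zeta$ and $\tau=\zeta/2$, the integral is at most $2\tau\theta_G$. The terms in $\theta_G$ cancel, and the regret is at most $\zeta/2$. To control the sampling error, we show that the functional is stable.

**Lemma 2.** *For all $G$ and $\tilde G$, $\ \int_0^1|k_G-k_{\tilde G}|\le3\|G-\tilde G\|_K/\tau$.*

Combining the two lemmas yields a guarantee for any configuration of contexts.

**Theorem 1.** *For any dissimilarities $\mathbf d$, weights $\mathbf w$ and temperature $\tau>0$, with $b=\sum_iw_id_i$,*

$$\mathsf{Reg}_n(\pi^{\mathbf w,\tau},\mathbf d)\le\max\{\tau,\,b-\tau\}+\min\Big\{\frac{\|\mathbf w\|_2}{2},\ \frac{3\|\mathbf w\|_2^2}{2\tau}\Big\}.$$

### 3.3 The minimax regret

With equal weights and $\tau=\zeta/2$, the Gibbs center has both the optimal limit and the optimal rate.

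**Theorem 2.** *Let $0<\zeta\le\frac12\min\{q,1-q\}$. For every $n\ge1$,*

$$\frac\zeta2+\frac{2^{-21}\zeta}{n}\ \le\ V_n(\zeta)\ \le\ \frac\zeta2+\frac{3}{n\zeta}.$$

The lower bound uses Nature's freedom to choose a different distribution for each sample. We take two distributions in the ball around one future distribution. A policy must meet its guarantee under all $2^n$ assignments of these two to the samples. Its slack under a random assignment is therefore an average of nonnegative numbers, which limits how quickly the slack can grow as the assignment probability changes. Other future distributions force the slack to be nearly zero at one probability and to grow quadratically beyond it. These requirements are compatible only if the excess regret is at least of order $1/n$.

## 4 New Insights on the Learning Behavior of Algorithms

### 4.1 Samples from a single context

Under the Kolmogorov distance, BMM (Corollary 1) prove that forcing samples from one context to share a distribution does not change the worst-case regret of a non-decreasing separable policy. For the minimax regret under the Wasserstein distance, this restriction changes the rate.

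**Theorem 3.** *Let $0<\zeta\le\frac12\min\{q,1-q\}$ and $N=n\zeta^2/(q(1-q))$. There are universal constants $c>0$ and $N_0$, and a constant $C_\zeta$ depending only on $\zeta$, such that whenever $N\ge N_0$,*

$$\frac\zeta2+\frac{c\,q(1-q)}{n\zeta\log N}\ \le\ V_n^{\rm iid}(\zeta)\ \le\ \frac\zeta2+\frac{C_\zeta}{n\log n}.$$

*In particular, $V_n^{\rm iid}(\zeta)<V_n(\zeta)$ for all sufficiently large $n$.*

Near the center of the past distribution, the regret lies below an affine function of the action. Small fluctuations of the order are therefore free, and only its bias matters. With identically distributed samples, a signed combination of centers computed from nested subsamples reduces the bias by a factor $\log n$. This combination serves to establish the rate, and we do not propose it for practical sample sizes.

### 4.2 Achievable performance and effective sample size

Consider the running example of BMM, $q=0.9$ and $\zeta=0.1$. Under the Kolmogorov distance, their subsampling policy has regret about $0.05$. Under the Wasserstein distance, Proposition 1 shows that it has regret at least $0.09$ for every subsample size, as does every other separable policy. The bound of Theorem 1 is below $0.09$ for $n\ge157$ and tends to $0.05$.

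In the range of Theorem 2, any policy that uses a bounded number of samples is strictly suboptimal once $n$ is large. To come within a factor $1+\varepsilon$ of $\zeta/2$, it suffices to have $6/(\varepsilon\zeta^2)$ samples. For fixed $q$ and small $\varepsilon$, the lower bound of Theorem 3 shows that this many are necessary up to a factor $O(\log(1/\varepsilon))$, uniformly in $\zeta$.

### 4.3 Sensitivity with respect to the dissimilarity

Suppose the decision-maker believes the dissimilarity is $\zeta'$ and sets $\tau=\zeta'/2$. By Theorem 1, the limiting regret is at most $\zeta/2+|\zeta'-\zeta|/2$. Any guess in $(0,2\zeta)$ thus improves on the limiting guarantee $\zeta$ of ERM.

## 5 Conclusion

The effective sample size depends on how data relevance is measured. When contexts can move demand, sampling noise is no longer an adequate hedge. An explicit hedge restores the limit $\zeta/2$, and the optimal rate of approach depends on whether the past distributions coincide.

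Our bounds match in $n$ for fixed $\zeta$ and $q$. We have not optimized their constants, and the exact joint dependence on $n$ and $\zeta$ remains open. So does the minimax constant for unequal dissimilarities, such as linear drift, where Theorem 1 gives only an upper bound.

## Appendix A. Proof of the Result Presented in Section 3.1

**Proof of Proposition 1.** *Part 1.* If the past distribution is supported on $\{0,1\}$, the cdf of a separable policy's action is constant on $[0,1)$. The action thus lies in $\{0,1\}$ almost surely.

Let the past distribution have mass $q+\zeta$ at $0$ and the rest at $1$. Obtain $F_0$ by moving the atom at $0$ to $s=\zeta/(q+\zeta)$. The distance is $\zeta$. By (1), $R(0,F_0)=qs$ and $R(1,F_0)=\zeta(1-s)$, and both equal $q\zeta/(q+\zeta)$. The reflected instance gives the same bound with $1-q$ in place of $q$.

*Part 2.* Let $\rho$ be the worst-case regret, $u=\sqrt{q\zeta}$ and $s=\zeta/(q+u)$. Let $m$ be the mean action when the past distribution has mass $q+u$ at $0$ and the rest at $1$. Taking $F_0$ equal to this distribution gives $um\le\rho$.

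Now scale the past distribution by $s$, and let $F_0$ be the point mass at $s$. The distance is $\zeta$ and the mean action is $sm$. Hence $\rho\ge qs(1-m)\ge qs(1-\rho/u)$. This rearranges to $\rho\ge q\zeta/(q+u+q\zeta/u)$, which is the claim.

*Part 3.* Let $a$ minimize $L(\cdot,\hat F)$, where $\hat F$ is the empirical cdf. By (1), $R(a,F_0)\le\int_{a^*}^a(F_0-\hat F)\le\|F_0-\hat F\|_W$. We have $\|F_0-\mathbb E\hat F\|_W\le\zeta$, and each $\hat F(y)$ has variance at most $1/(4n)$. ∎

## Appendix B. Properties of the Center and Proofs of Results Presented in Section 3.2

### B.1 Regularity of the center

For use in Appendix D, we allow different losses on the two sides of the center. A pair $g=(g_-,g_+)$ of Lipschitz functions on $[0,1]$ is *admissible* if both are convex. A single function is identified with the pair that repeats it. For any Lipschitz pair $\eta$, define the seminorm

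$$\|\eta\|=\max\Big\{\mathrm{Lip}(\eta_-),\ \mathrm{Lip}(\eta_+),\ \sup_{y,y'}|\eta_-(y)-\eta_+(y')|\Big\}.$$

For a single function this is its Lipschitz constant. For admissible $g$ and $a\in(0,1)$, let

$$M_-(a)=\min_{0\le\alpha<a}\{g_-(\alpha)-\log(a-\alpha)\},\qquad M_+(a)=\min_{a<\beta\le1}\{g_+(\beta)-\log(\beta-a)\}.$$

By strict convexity, the minimizers $\alpha,\beta$ are unique. Put $l_-=a-\alpha$ and $l_+=\beta-a$. First-order optimality and convexity give, for all $y\in[0,1]$,

$$g_+(y)\ge g_+(\beta)+\frac{y-\beta}{l_+},\qquad g_-(y)\ge g_-(\alpha)-\frac{y-\alpha}{l_-}. \tag{B-1}$$

**Lemma B-1.** *The equation $M_-(a)=M_+(a)$ has a unique solution $a=c(g)$. With $\alpha,\beta,l_\pm$ evaluated at this solution, set*

$$\kappa=\frac{l_-l_+}{l_-+l_+}\le\frac14,\qquad D_g(\xi)=\kappa\,\big(\xi_-(\alpha)-\xi_+(\beta)\big).$$

*If $g$ and $\tilde g=g+\eta$ are admissible, then:*

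1. *$\frac{d}{dt}c(g+t\eta)=D_{g+t\eta}(\eta)$ for $t\in[0,1]$.*
2. *$|c(\tilde g)-c(g)|\le\frac14\|\eta\|$, and each contact point moves by at most $\frac54\|\eta\|$.*
3. *$|D_{\tilde g}(\xi)-D_g(\xi)|\le3\|\eta\|\,\|\xi\|$ for every Lipschitz pair $\xi$.*

**Proof.** First take arbitrary $a,\tilde a\in(0,1)$. Let $\beta$ and $\tilde\beta$ be the minimizers for $(g,a)$ and $(\tilde g,\tilde a)$. Adding the two instances of (B-1) gives

$$(\tilde\beta-\beta)\,\frac{\tilde l_+-l_+}{l_+\tilde l_+}\le\eta_+(\beta)-\eta_+(\tilde\beta)\le\|\eta\|\,|\tilde\beta-\beta|.$$

Since $l_+\tilde l_+\le1$ and $\tilde l_+-l_+=(\tilde\beta-\beta)-(\tilde a-a)$, we obtain

$$|\tilde\beta-\beta|\le|\tilde a-a|+\|\eta\|. \tag{B-2}$$

The same holds for $\alpha$.

Along $g+t\eta$, the minimizers are therefore continuous in $(a,t)$. By the envelope theorem, $M_\pm$ are continuously differentiable, with

$$\partial_aM_\pm=\pm1/l_\pm,\qquad\partial_tM_+=\eta_+(\beta),\qquad\partial_tM_-=\eta_-(\alpha).$$

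As $a$ runs over $(0,1)$, the difference $M_+-M_-$ increases strictly from $-\infty$ to $+\infty$. This gives existence and uniqueness. The implicit function theorem gives Part 1. Integrating it and applying (B-2) gives Part 2.

By Part 2, each of $l_\pm$ changes by at most $\frac32\|\eta\|$. The two partial derivatives of $\kappa$ are positive and sum to at most one, so $\kappa$ also changes by at most $\frac32\|\eta\|$. The difference in Part 3 is thus at most $(\frac32+\frac14\cdot\frac52)\|\eta\|\|\xi\|$. ∎

For $g=L(\cdot,G)/\tau$, the objective in Definition 1 equals $\exp(-\min\{M_-(a),M_+(a)\})$. It decreases strictly up to $c(g)$ and increases strictly afterwards. So $c_\tau(G)=c(g)$, with contact points $\alpha$ and $\beta$. By (1), replacing $G$ by $\tilde G$ is a perturbation with $\|\eta\|\le\|G-\tilde G\|_K/\tau$.

### B.2 Proofs

**Proof of Lemma 1.** Write $a=c_\tau(G)$ and $\theta=\theta_G$. The case $a^*=a$ is trivial, and by symmetry we may assume $a^*<a$. Since $M_+(a)=M_-(a)\le L(a^*,G)/\tau-\log(a-a^*)$,

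$$L(\beta,G)-L(a^*,G)\le\tau\log\frac{\beta-a}{a-a^*}=\tau\log\frac{1-\theta}\theta\le\tau\,\frac{1-2\theta}\theta.$$

By convexity and (1),

$$R(a,F_0)\le\theta R(\beta,F_0)=\theta\Big[L(\beta,G)-L(a^*,G)+\int_{a^*}^\beta(F_0-G)\Big]\le\tau(1-2\theta)+\int k_G(F_0-G). \tag{B-3}$$

This is the claim. ∎

**Proof of Lemma 2.** Let $a,\tilde a$ be the two centers, and note that $\int|k_G|=|a-a^*|$. If the centers lie on opposite sides of $a^*$, then $\int|k_G-k_{\tilde G}|\le|a-\tilde a|$.

Otherwise, by symmetry, assume that both are at least $a^*$ and that $\beta\le\tilde\beta$. Then $k_G=(a-a^*)U$ and $k_{\tilde G}=(\tilde a-a^*)\tilde U$, where $U$ and $\tilde U$ are the uniform densities on $[a^*,\beta]$ and $[a^*,\tilde\beta]$. We have $\int|U-\tilde U|=2(\tilde\beta-\beta)/(\tilde\beta-a^*)$ and $a\le\tilde\beta$. Hence

$$\int|k_G-k_{\tilde G}|\le|a-\tilde a|+2|\beta-\tilde\beta|.$$

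In both cases, Lemma B-1 gives the bound $\frac{11}4\|G-\tilde G\|_K/\tau$. ∎

**Proof of Theorem 1.** Let $G=\hat F_{\mathbf w}$ and $H=\sum_iw_iF_i$, so that $\|F_0-H\|_W\le b$. By Lemma 1,

$$R(c_\tau(G),F_0)\le\tau(1-2\theta_G)+\theta_Gb+\int k_G(H-G)\le\max\{\tau,b-\tau\}+\int k_G(H-G).$$

We bound the mean of the last integral in two ways. First, $|k_G|\le1$, and $G(y)$ has mean $H(y)$ and variance at most $\|\mathbf w\|_2^2/4$. So the mean is at most $\|\mathbf w\|_2/2$.

Second, let $G^{(i)}$ be obtained from $G$ by replacing $\mathbf 1\{y_i\le\cdot\}$ with the cdf equal to $1/2$ on $[0,1)$. Then $G^{(i)}$ is independent of $y_i$, and $\|G-G^{(i)}\|_K\le w_i/2$. By independence and Lemma 2,

$$\mathbb E\int k_G(H-G)=\sum_iw_i\,\mathbb E\int(k_G-k_{G^{(i)}})\big(F_i-\mathbf 1\{y_i\le\cdot\}\big)\le\sum_i\frac{3w_i^2}{2\tau}.\qquad∎$$

## Appendix C. Proof of the Result Presented in Section 3.3

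**Proof of Theorem 2.** The upper bound is Theorem 1 with $w_i=1/n$ and $\tau=\zeta/2$. For the lower bound, fix a policy and write its worst-case regret as $\zeta(\frac12+\delta)$.

Let $\phi(y)=\frac12-\frac32(1-y)^2$. This function is concave, increases from $-1$ to $\frac12$, and satisfies

$$\int_0^s\phi=-s(1-s)(1-s/2),\qquad\text{so that}\quad\int_0^1\phi=0.$$

For $\sigma\in[0,2]$, define the cdf $H_\sigma=q+\zeta\sigma\phi$.

*Step 1: nonnegative slack.* Let $F_0=q+\zeta$ on $[0,1)$. Then $R(a,F_0)=\zeta a$, and every $H_\sigma$ is at distance exactly $\zeta$ from $F_0$. For $\omega\in\{-1,1\}^n$, let $m(\omega)$ be the mean action when $F_i=H_{1+\omega_i}$. It follows that

$$X(\omega):=\tfrac12+\delta-m(\omega)\ge0\quad\text{for every }\omega.$$

Let $P_p(\omega)=\prod_i(1+p\omega_i)/2$ and $\psi(p)=\sum_\omega P_p(\omega)X(\omega)$. Drawing $\omega$ from $P_p$ makes the samples i.i.d. from $H_{1+p}$. Hence $\psi(p)=\frac12+\delta-\bar m(p)$, where $\bar m(p)$ is the mean action under that history. In Steps 2 and 3, $p\in[0,\frac12]$ and $\sigma=1+p$.

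*Step 2: $\psi(p)\le2\delta+p^2$.* Let $h=1-p^2$ and $F_0=\min\{H_\sigma,q-\zeta h\}$. Concavity gives $\sigma\phi(y)\ge-\sigma+\frac32y$. Therefore

$$\frac{\|F_0-H_\sigma\|_W}\zeta=\int(\sigma\phi+h)^+=h+\int(-h-\sigma\phi)^+\le1-p^2+\frac{(p+p^2)^2}3\le1.$$

The instance is feasible, and $R(a,F_0)\ge\zeta h(1-a)$ by (1). So $1-\bar m(p)-p^2\le\frac12+\delta$, which is the claim. Taking $p=0$ also shows that $\delta\ge0$.

*Step 3: $\psi(p)\ge p^2/64$.* Let $s=p/16$ and $v=(2+p)s$. Let $F_0$ equal $H_\sigma$ on $[0,s)$ and $q+\zeta(1+v)$ on $[s,1)$. This is a cdf that lies above $H_\sigma$, and

$$\frac{\|F_0-H_\sigma\|_W}\zeta=(1-s)(1+v)+\sigma\int_0^s\phi=(1-s)\Big(1+s+\frac{\sigma s^2}2\Big)\le1-s^3.$$

By (1), $R(a,F_0)\ge\zeta(1+v)(a-s)$ for all $a$. Hence

$$\bar m(p)\le s+\frac{1/2+\delta}{1+v}\le s+\delta+\frac{1-v+v^2}2.$$

This gives $\psi(p)\ge ps/2-v^2/2\ge ps/2-4s^2=p^2/64$.

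*Step 4: change of measure.* Take $p=1/(4\sqrt n)$ and $p'=2p/(1+p^2)\le\frac12$. A direct computation gives $P_p^2/P_0=(1+p^2)^nP_{p'}$, and $(1+p^2)^n\le2$. Since $X\ge0$, the Cauchy–Schwarz inequality yields $\psi(p)^2\le2\psi(0)\psi(p')$. By Steps 2 and 3,

$$\frac{p^4}{4096}\le4\delta\,(2\delta+4p^2).$$

Either $\delta>p^2/2$, or the right side is at most $20\delta p^2$. In both cases $\delta\ge p^2/81920\ge2^{-21}/n$. ∎

## Appendix D. Proof of the Result Presented in Section 4.1

### D.1 Lower bound

The following fact is classical. We include a short proof.

**Lemma D-1.** *If $P$ is a polynomial of degree at most $k$, with $k\ge2$, then $\sup_{|u|\le r}\big|P(u)-u|u|\big|\ge r^2/(27\pi k^2)$.*

**Proof.** By scaling, take $r=1$. The sine coefficients of $\sin t\,|\sin t|$ are $b_j=-8/(\pi j(j^2-4))$ for odd $j$, and zero for even $j$. Let

$$\Lambda(t)=\sum_{|j|<k}(1-|j|/k)\sin((2k+j)t).$$

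This is $\sin(2kt)$ times the Fejér kernel, so $|\Lambda|$ has mean at most one over a period. Its frequencies exceed $k$, so it is orthogonal to $P(\sin t)$. The supremum is therefore at least $\frac12\big|\sum_{|j|<k}(1-|j|/k)\,b_{2k+j}\big|$. For odd $j$, the coefficients $b_{2k+j}$ are negative and at least $8/(27\pi k^3)$ in absolute value, and their weights sum to at least $k/4$. ∎

**Proof of the lower bound in Theorem 3.** Fix a policy with $\mathsf{Reg}_n^{\rm iid}(\pi,\zeta)=\zeta(\frac12+\delta)$. For $u\in[-1,1]$, let the past distribution put masses

$$\big(p_1(u),p_2(u),p_3(u)\big)=(q-\zeta+\zeta u,\ \ 2\zeta,\ \ 1-q-\zeta-\zeta u)$$

at $0$, $\frac12$ and $1$. Let $m(u)$ be the mean action, and let $\chi(u)=1-2m(u)$.

*Step 1: the mean action is nearly determined.* Let $u\ge0$ and $s=1/(1+u)$. Consider two future distributions.

- The first equals $q+\zeta(1+u)$ on $[0,1)$. Its distance to the past distribution is $\zeta$, and its regret is $\zeta(1+u)a$.
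- The second equals $q-\zeta(1+u)$ on $[0,s)$ and $q+\zeta(1+u)$ on $[s,1)$. Its distance is $\zeta u+2\zeta(1+u)(s-\frac12)=\zeta$, and its regret is $\zeta(1+u)|s-a|$.

Together they give $|(1+u)m(u)-\frac12|\le\delta$. Reflection treats $u<0$, and we obtain

$$\Big|\chi(u)-\frac u{1+|u|}\Big|\le2\delta\qquad\text{for all }u\in[-1,1]. \tag{D-1}$$

*Step 2: the mean action is smooth.* The function $\chi$ is a combination of the probabilities of all samples, with coefficients in $[-1,1]$. It is thus a polynomial. For complex $u$, the Cauchy–Schwarz inequality gives

$$|\chi(u)|\le\Big(\sum_j\frac{|p_j(u)|^2}{p_j(0)}\Big)^{n/2}=\Big(1+\frac{\zeta^2|u|^2}{q-\zeta}+\frac{\zeta^2|u|^2}{1-q-\zeta}\Big)^{n/2}\le e^{N|u|^2}.$$

Let $K=\lceil2\log N\rceil$ and $r=e^{-2}\sqrt{K/N}$, which is at most one for large $N$. By Cauchy's estimate on the circle of radius $e^2r$, the $j$-th coefficient of $\chi$ has modulus at most $e^K(e^2r)^{-j}$. The degree-$K$ Taylor polynomial $Q$ of $\chi$ therefore satisfies $|\chi-Q|\le e^{-K}\le N^{-2}$ on $[-r,r]$.

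*Step 3.* We have $u|u|=u-(1-u^2)\,u/(1+|u|)$. By (D-1), the polynomial $u-(1-u^2)Q(u)$ is within $2\delta+N^{-2}$ of $u|u|$ on $[-r,r]$. Lemma D-1 gives

$$2\delta+N^{-2}\ge\frac{K}{27\pi e^4N(K+2)^2}.$$

Hence $\delta\ge c/(N\log N)$ for $N\ge N_0$. Multiplying by $\zeta$ gives the claim. ∎

### D.2 Upper bound

Let $\tau=\zeta/2$, and let the samples be i.i.d. from $H$, where $\|H-F_0\|_W\le\zeta$. Put $g=L(\cdot,H)/\tau$, with center $a$ and contact points $\alpha,\beta$. Let $\hat H_m$ be the empirical cdf of the first $m$ samples, and let $\hat a_m=c_\tau(\hat H_m)$. Let $Z$ be a standard Gaussian vector in $\mathbb R^3$.

Below, constants $C$ depend only on $\zeta$. By enlarging $C_\zeta$, we may assume that $n$ exceeds any such constant.

The first lemma reduces regret to bias. Write $[\cdot]$ for projection onto $[0,1]$.

**Lemma D-2.** *We have $l_\pm\ge\tau/8$. Moreover, there is $\lambda\in[-1,1]$ such that $R([a+v],F_0)\le\tau+\lambda v+Cv^4$ for all real $v$.*

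**Proof.** Choose $y\in[0,1]$ with $|y-a|=\tau$. By the definition of a contact point, $l_+\ge\tau e^{g(\beta)-g(y)}$. The function $g$ is $(1/\tau)$-Lipschitz, so $l_+\le\tau$ implies $l_+\ge\tau e^{-2}\ge\tau/8$. The same argument applies to $l_-$.

We claim that $R(a+v,F_0)\le\tau+\lambda v$ for $|v|\le\tau/8$. If $|a-a^*|\le\tau/2$, this holds with $\lambda=0$, because $R$ is $1$-Lipschitz. If $a^*<a-\tau/2$, then $a+v\in[a^*,\beta]$, where $R$ lies below its chord. By (B-3) with $G=H$, the value of the chord at $a$ is at most $\tau$, and we take $\lambda$ to be its slope. The remaining case is symmetric.

For $|v|>\tau/8$, we have $R([a+v],F_0)\le\tau+|v|\le\tau+\lambda v+2(8/\tau)^3v^4$. ∎

The second lemma shows that the bias is essentially a three-dimensional Gaussian average.

**Lemma D-3.** *There is a continuous $f:\mathbb R^3\to\mathbb R$, depending on $H$ and $n$, with $|f(z)|\le C|z|^2$, such that for all integers $m\in[n/4,n]$,*

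$$\big|\mathbb E\hat a_m-a-\mathbb Ef(Z/\sqrt m)\big|\le Cn^{-11/10}.$$

**Proof.** *Step 1: localization.* Let $\epsilon=n^{-2/5}$. Let $I_+$ be the smallest closed interval containing the right contact points of all admissible $\tilde g$ with $\|\tilde g-g\|\le3\epsilon/\tau$. Define $I_-$ likewise, and let $t_\pm$ be the midpoints. By Lemma B-1, both intervals have length at most $C\epsilon$. Since $l_\pm\ge\tau/8$, each such $\tilde g$ also satisfies $|1/\tilde l_\pm-1/l_\pm|\le C\epsilon$.

Let $y$ be interior to $I_+$. Some such $\tilde g$ has $\tilde\beta>y$, and by (B-1) the right derivative of $\tilde g_+$ at $y$ is then at most $1/\tilde l_+$. Another has $\tilde\beta<y$, which gives the reverse inequality for that pair. These derivatives are within $3\epsilon/\tau$ of the right derivative of $g$, which is $(H(y)-q)/\tau$. Hence $|H(y)-q-\tau/l_+|\le C\epsilon$. The same argument applies on the left, and so

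$$|H(y)-H(t_\pm)|\le C\epsilon\quad\text{for all $y$ interior to }I_\pm. \tag{D-2}$$

*Step 2: reduction to three statistics.* Let $\Delta=\hat H_m-H$ and $\eta(y)=\tau^{-1}\int_\alpha^y\Delta$. A common additive constant does not affect the center, so $\hat a_m=c(g+\eta)$. For $s\in\mathbb R^3$, define the affine pair $\xi_s$, and define the statistic $S$, by

$$\xi_s(y)=\big(s_1(y-\alpha),\ \ s_3+s_2(y-\beta)\big),\qquad S=\frac1\tau\Big(\Delta(t_-),\ \Delta(t_+),\ \int_\alpha^\beta\Delta\Big).$$

The pair $g+\xi_s$ is admissible, and $\|\xi_s\|\le|s_1|+|s_2|+|s_3|$.

On the event $\sup|\Delta|\le\epsilon$, the segment from $g+\xi_S$ to $g+\eta$ stays within $3\epsilon/\tau$ of $g$. Its contact points therefore stay in $I_\pm$. The two components of $\eta-\xi_S$ at $y$ are $\tau^{-1}\int_\alpha^y(\Delta-\Delta(t_-))$ and $\tau^{-1}\int_\beta^y(\Delta-\Delta(t_+))$. Part 1 of Lemma B-1 then gives

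$$|\hat a_m-c(g+\xi_S)|\le\frac1{4\tau}\sum_\pm\int_{I_\pm}|\Delta(y)-\Delta(t_\pm)|\,dy.$$

By (D-2), the centered variable $\Delta(y)-\Delta(t_\pm)$ has variance at most $C\epsilon/m$ for interior $y$. The right side thus has mean at most $C\epsilon^{3/2}m^{-1/2}\le Cn^{-11/10}$. The complementary event has probability at most $2e^{-2m\epsilon^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990). Centers lie in $[0,1]$, so

$$\mathbb E|\hat a_m-c(g+\xi_S)|\le Cn^{-11/10}.$$

*Step 3: Gaussian replacement.* Let $f_0(s)=c(g+\xi_s)-a-D_g(\xi_s)$. By Parts 1 and 3 of Lemma B-1, $f_0$ has a $C$-Lipschitz gradient, and both $f_0$ and its gradient vanish at zero. Since $\mathbb ES=0$, we have $\mathbb E\,c(g+\xi_S)-a=\mathbb Ef_0(S)$.

The vector $S$ is an average of $m$ i.i.d. centered vectors bounded by $C$. Their covariance $\Sigma$ does not depend on $m$. The smoothed function $f_\gamma(s)=\mathbb Ef_0(s+\gamma Z)$ is within $C\gamma^2$ of $f_0$, and its third derivatives are bounded by $C/\gamma$. Replace the summands of $S$, one at a time, by Gaussian vectors with the same mean and covariance. By Taylor's formula, each replacement changes $\mathbb Ef_\gamma$ by at most $C/(\gamma m^3)$. Taking $\gamma=m^{-2/3}$ gives

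$$\big|\mathbb Ef_0(S)-\mathbb Ef_0(\Sigma^{1/2}Z/\sqrt m)\big|\le Cm^{-4/3}.$$

The lemma follows with $f(z)=f_0(\Sigma^{1/2}z)$. ∎

The third lemma builds a narrow probability density from a signed combination of wide Gaussian densities.

**Lemma D-4.** *There are integers $m_j\in[n/4,n]$ and reals $\nu_j$, depending only on $n$, with $\sum_j\nu_j=1$ and $\sum_j|\nu_j|\le Cn^{1/20}$, such that $\sum_j\nu_j\,\mathrm{Law}(Z/\sqrt{m_j})$ is a probability measure with second moment at most $C/(n\log n)$.*

**Proof.** Let $K=\lfloor(\log n)/70\rfloor$ and $h=\lfloor n/(6K)\rfloor$. With $T_K$ the Chebyshev polynomial of degree $K$, define

$$J(x)=\Big(\frac{1-T_K(x)}{K^2(1-x)}\Big)^3=\sum_{j=0}^{3K-3}J_jx^j,\qquad\text{so that}\quad J(\cos t)=\Big(\frac{\sin(Kt/2)}{K\sin(t/2)}\Big)^6.$$

On $[0,1]$, we have $0\le J(x)\le\min\{1,\,8K^{-6}(1-x)^{-3}\}$. If $1-x\le K^{-2}$, then $t=\arccos x\le\pi/K$, and so $J(x)\ge(2/\pi)^6$.

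By the Chebyshev recursion, the absolute values of the coefficients of $T_K$ sum to at most $3^K$. Since $T_K(1)=1$, those of $(1-T_K(x))/(1-x)$ sum to at most $K3^K$. Hence $\sum_j|J_j|\le K^{-3}27^K$.

Let $B_p=\int_0^\infty v^pe^{-3Kv}J(e^{-v})\,dv$. Restricting the integral to $v\le K^{-2}$ gives $B_{1/2}\ge K^{-3}/C$. Since $e^{-3Kv}(1-e^{-v})^{-3}\le v^{-3}$, we also have

$$B_{3/2}\le\int_0^\infty v^{3/2}\min\{1,\,8K^{-6}v^{-3}\}\,dv\le CK^{-5}.$$

Now set

$$m_j=(3K+j)h,\qquad A=\sum_jJ_jm_j^{-3/2}=\frac{B_{1/2}}{\Gamma(3/2)\,h^{3/2}}>0,\qquad\nu_j=\frac{J_jm_j^{-3/2}}A.$$

Then $m_j\in[n/4,n]$, $\sum_j\nu_j=1$, and $\sum_j|\nu_j|\le C\,27^K\le Cn^{1/20}$. With $v=h|z|^2/2$, the density of the combination at $z$ is

$$A^{-1}(2\pi)^{-3/2}e^{-3Kv}J(e^{-v})\ge0.$$

In polar coordinates, its second moment is $2B_{3/2}/(hB_{1/2})\le C/(hK^2)\le C/(n\log n)$. ∎

**Proof of the upper bound in Theorem 3.** The policy orders $\big[\sum_j\nu_j\hat a_{m_j}\big]$. Let $v=\sum_j\nu_j(\hat a_{m_j}-a)$, so that the order is $[a+v]$. By Lemmas D-3 and D-4,

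$$|\mathbb Ev|\le\Big|\sum_j\nu_j\,\mathbb Ef(Z/\sqrt{m_j})\Big|+Cn^{1/20-11/10}\le\frac C{n\log n}.$$

By Lemma B-1, $|\hat a_m-a|\le\|\hat H_m-H\|_K/(4\tau)$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\mathbb E(\hat a_{m_j}-a)^4\le Cn^{-2}$, and Minkowski's inequality gives $\mathbb Ev^4\le Cn^{-9/5}$. By Lemma D-2, the expected regret is at most

$$\tau+|\mathbb Ev|+C\,\mathbb Ev^4\le\frac\zeta2+\frac{C_\zeta}{n\log n},$$

uniformly over feasible $H$ and $F_0$. The last statement of Theorem 3 follows by comparison with the lower bound of Theorem 2. ∎
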